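# The Sample Complexity of Off-Policy Evaluation with Distributed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a network of agents needs to evaluate a policy for the average of their local rewards. Each agent runs its own copy of a Markov decision process under its own behavior policy and sees only its own reward. We assume linear features that are Bellman complete for the average reward, bounded importance ratios, feature coverage, and uniform mixing. With a common reward or a common behavior policy, accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ samples. We show that this rate is lost when both differ, and we find the minimax rates for small $\varepsilon$ with the other parameters fixed. For independent transitions, $S$ states, and $m$ distinct behavior policies, the sample complexity is $\Theta(\varepsilon^{-2}+S^{1-1/m}\varepsilon^{-2/m})$. For trajectories on arbitrarily large finite state spaces, it is $\varepsilon^{-2-\tau C}$ up to logarithmic factors. Here $\tau$ is the mixing time and $C$ is the Kullback–Leibler radius of the distributions that randomize the behavior policies. Both lower bounds allow unlimited communication and use a single constant feature. Both rates are attained by a reweighted least-squares temporal-difference algorithm over any i.i.d. undirected random network that is connected in the mean.

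## 1. Introduction

We consider policy evaluation by $N$ agents whose rewards are local. The agents want the value of a target policy for the *team reward*, which is the average of the local rewards. Lee and Hu [1] developed a primal-dual temporal-difference (TD) algorithm for this task over random networks. Their aim was to combine distributed rewards, linear function approximation, and off-policy learning. Their model includes agents that move through separate copies of the environment, such as robots carrying different sensors. Their analysis uses one state distribution for all agents and gives an $O(\varepsilon^{-2})$ sample bound for a saddle-point criterion. The off-policy extension is indicated but not carried out.

Agents that move separately under different behavior policies see their rewards under different, unknown state distributions. The features are chosen to describe the team value, and they need not describe any one agent's share of it. We show that in this situation no algorithm keeps an $\varepsilon^{-2}$ bound that is independent of the state space.

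The contributions below hold under the completeness, mixing, and coverage assumptions of Section 3, for sufficiently small $\varepsilon$.

1. For independent transitions, which is the sampling model of [1], the minimax sample complexity with the other parameters fixed is $\Theta(\varepsilon^{-2}+S^{1-1/m}\varepsilon^{-2/m})$. Here $S$ is the number of states and $m$ is the number of distinct behavior policies. For large $m$, the dependence on $S$ is nearly that of a lookup table.

2. For one trajectory per agent and no bound on $S$, the minimax sample complexity with the other parameters fixed is $\tilde\Theta(\varepsilon^{-2-\tau C})$. The radius $C$ measures how far the agents' randomizations are from one another, and it is positive whenever $m\ge2$.

3. Suppose that the number of features, the mixing time, and the inverse coverage are a sufficiently large multiple of $\ln S$, and that $\varepsilon$ is at most a suitable inverse power of $\ln S$. Then trajectories have the same complexity as in item 1, up to logarithmic factors.

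The lower bounds hold for a central estimator that sees all the data. In the hard instances for items 1 and 2, the team reward is the same unknown number in every state, and the agents' stationary distributions agree within a factor of two. The upper bounds use logarithmically many communication rounds on a given random network.

*Related works:* Finite-time bounds for distributed TD-learning with local rewards appear in [1–5]. The off-policy algorithms of [6] attain nearly $\varepsilon^{-2}$ samples when all agents share one trajectory. In these works the agents have a common state distribution. Separate trajectories under different behavior policies are treated in [7, 8] with a common reward. Federated TD methods allow heterogeneous agents, but they incur a heterogeneity bias [9] or target the solution of the averaged local equations [10]. Example 2 shows that this solution need not be the team value.

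The closest rates come from causal inference. Hu and Wager [11] obtain the minimax exponent $2+\tau\ln\rho$ for partially observed processes, where $\rho$ bounds the importance ratio. Our processes are fully observed and Bellman complete, and our exponent depends on the overlap among the behavior policies. Zeng et al. [12] obtain the mean-square error $S/T^2+1/T$ for a homogeneous effect between two treatments. This corresponds to the upper bound in item 1 with $m=2$ and one feature. The difficulty caused by unknown sampling probabilities goes back to Robins and Ritov [13].

Several tools are borrowed. Our history weights combine the partial-history weighting of [11] with the minimum-propensity weights of [14]. Hiding a latent state by random relabeling is used in [15, 16], where the hardness relies on the absence of Bellman completeness. Poisson sampling with moment matching is standard [17], and the exponent $1-1/m$ of $m$-fold collisions is familiar from entropy estimation [18]. The new ingredients are the three hard families: one built on an algebraic hypersurface of degree $m$, one on a regenerating chain with exactly independent rewards, and one on a random initial distribution.

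## 2. Preliminaries

### 2.1 Notation and terminology

We write $D$ for the Kullback–Leibler divergence, $\mathrm{TV}$ for the total variation distance, and $\|\cdot\|_F$ for the Frobenius norm. A *sign* is a random variable with values $\pm1$. Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$ and Hoeffding's inequality, we use the following two results.

- *Freedman's inequality* [19]. If $n$ martingale differences are bounded in absolute value by $B$ and have conditional variances at most $V$, then their average exceeds $x$ in absolute value with probability at most $2\exp(-nx^2/(2V+2Bx/3))$.
- *Matrix Chernoff inequality* [20]. If $Y$ is a sum of independent positive semidefinite $q\times q$ matrices of norm at most one and $\mathbb EY\succeq\mu I$, then $\mathbb P[\lambda_{\min}(Y)\le\mu/2]\le qe^{-\mu/8}$.

### 2.2 Random communication network

As in [1], the agents communicate over i.i.d. undirected graphs with Laplacians $L(t)$. The graphs are independent of the data. The mean graph is connected, so the second smallest eigenvalue $\lambda_2$ of $\mathbb EL(t)$ is positive. In a *gossip round* [21], each agent updates a matrix $X_i$ by
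$$X_i\leftarrow X_i-\frac1N\sum_j[L(t)]_{ij}X_j.$$
This preserves the average $\bar X$. Since $0\preceq L(t)\preceq NI$, we have $\mathbb E(I-L(t)/N)^2\preceq I-\mathbb EL(t)/N$. After $R$ rounds, therefore,
$$\mathbb E\sum_i\|X_i(R)-\bar X\|_F^2\le e^{-R\lambda_2/N}\sum_i\|X_i(0)\|_F^2.\tag{1}$$
Applying (1) to unit vectors shows that $R$ rounds of forwarding deliver every agent's message to everyone, except with probability $N^3e^{-R\lambda_2/N}$.

### 2.3 Reinforcement learning overview

The environment has a finite state set $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$. The target policy $\pi$ induces a transition matrix $P^\pi$. The feature matrix $\Phi$ has rows $\phi(s)^T$. For a nonnegative measure $h$ on $\mathcal S$, define
$$\Sigma(h):=\sum_sh(s)\phi(s)\phi(s)^T.$$

## 3. Distributed off-policy evaluation

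The agents run independent copies of the environment. Agent $i$ observes rewards $\hat r_i\in[-1,1]$ with conditional mean $r_i(s,a)$. Put
$$r_i^\pi(s):=\sum_a\pi(a|s)r_i(s,a),\qquad \bar r:=\frac1N\sum_ir_i^\pi,\qquad J:=(I-\gamma P^\pi)^{-1}\bar r.$$

Fix distributions $b_1,\dots,b_N$ on a finite set $\mathcal U$. At each step, agent $i$ draws and records a fresh *signal* $u\sim b_i$, and then draws $a\sim K(\cdot|s,u)$ from a common kernel. Its behavior policy is
$$\beta_i(a|s)=\sum_ub_i(u)K(a|s,u).$$
Agents with the same $b_i$ form a *class*. Let $m$ be the number of classes and $N_1,\dots,N_m$ their sizes. For a word $\mathbf u\in\mathcal U^k$, let $b_i(\mathbf u):=\prod_tb_i(u_t)$. Define the overlap and the radius
$$\Omega_k:=\sum_{\mathbf u\in\mathcal U^k}\min_ib_i(\mathbf u),\qquad C:=\min_\nu\max_iD(\nu\|b_i),$$
where $\nu$ ranges over distributions on $\mathcal U$. We assume $\Omega_1>0$, so that $C<\infty$. For two agents, $C$ is the Chernoff information. In general it is the multivariate Chernoff divergence [22].

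**Example 1.** State-independent policies correspond to $\mathcal U=\mathcal A$ and $a=u$. Arbitrary policies with $\pi\le\rho\beta_i$, where $\rho>1$ and $N\ge2$, can also be represented. Take $\mathcal U=\{0,\dots,N\}$, $b_i(0)=1/\rho$, and $b_i(i)=1-1/\rho$. Signal $0$ plays $\pi$, and signal $i$ plays $(\rho\beta_i-\pi)/(\rho-1)$. This representation has $m=N$ and $C=\ln\rho$. An unrecorded signal can be resampled from its conditional law given $(s,a)$.

Let $P_u(s,s'):=\sum_aK(a|s,u)P(s'|s,a)$ and $P_{\mathbf u}:=P_{u_1}\cdots P_{u_k}$. The assumptions have parameters $q\ge1$, $\tau>0$, $0<\kappa\le3/4$, and $\rho\ge1/\Omega_1$.

**Assumption 1 (Bellman completeness).** There are at most $q$ features, and $\|\phi(s)\|_2\le1$. The range of $\Phi$ contains $\bar r$ and is invariant under $P^\pi$.

**Assumption 2 (Mixing).** For every word $\mathbf u$ of length $k$, any two rows of $P_{\mathbf u}$ are within total variation distance $2e^{-k/\tau}$.

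In particular, each $\beta_i$ has a unique stationary distribution $d_i$.

**Assumption 3 (Coverage).** We have $\pi\le\rho\beta_i$ for all $i$, $\Sigma(\min_id_i)\succeq\kappa I$, and $\Sigma(d_1P_{\mathbf u})\succeq\kappa I$ for every word $\mathbf u$.

The kernel $P$ and the reward laws are unknown. The state set, the features, the policies, and the parameters are known. Each agent observes $T$ transitions $(s,u,a,\hat r_i,s')$. In the *independent model*, these are i.i.d. with $s\sim d_i$. In the *trajectory model*, they are consecutive steps of a stationary trajectory.

**Problem 1.** Find the least $T$ for which some estimator, given all the data, satisfies
$$\mathbb P[\|\hat J-J\|_\infty\le\varepsilon]\ge3/4$$
on every instance that obeys Assumptions 1–3 and has at most $S$ states. Denote this number by $T_{\rm iid}(\varepsilon,S)$ or $T_{\rm traj}(\varepsilon,S)$, according to the model. The value $S=\infty$ allows all finite state sets.

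**Example 2.** Take two states and $\phi\equiv1$, and let the action select the next state. Let $d_1=\beta_1=(0.6,0.4)$ and $d_2=\beta_2=(0.4,0.6)$, and take the state rewards $r_1=-r_2=(1,-1)$. Then $J=0$. Agent $i$'s projected Bellman error is $\frac12(d_i^Tr_i-(1-\gamma)w)^2$. The sum of these errors, which is the direct extension of the objective in [1], is minimized at $w=0.2/(1-\gamma)$. The averaged local TD equations have the same solution.

**Lemma 1.** There is a constant $c_0>0$, depending only on $b_1,\dots,b_N$, such that for all $k\ge1$,
$$c_0(k+1)^{-|\mathcal U|}e^{-kC}\le\Omega_k\le(k+1)^{|\mathcal U|}e^{-kC}.$$

*Proof.* By the standard bounds on type classes [23, Ch. 11], the words with empirical distribution $\nu$ contribute $\exp(-k\max_iD(\nu\|b_i))$ to $\Omega_k$, multiplied by a factor in $[(k+1)^{-|\mathcal U|},1]$. There are at most $(k+1)^{|\mathcal U|}$ types, which gives the upper bound. For the lower bound, round a minimizer in the definition of $C$ to a type without enlarging its support. Each divergence changes by $O(1/k)$. ∎

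## 4. Sample complexity

Throughout, $N$, $b_1,\dots,b_N$, $\gamma$, and $\rho$ are fixed. Hidden constants and powers of logarithms may depend on the fixed quantities.

**Theorem 1 (Independent transitions).** Fix $q,\tau,\kappa$. There is $\varepsilon_0>0$ such that, for all $S\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$T_{\rm iid}(\varepsilon,S)=\Theta\big(\varepsilon^{-2}+S^{1-1/m}\varepsilon^{-2/m}\big).$$

**Theorem 2 (Trajectories).** Fix $q,\tau,\kappa$. As $\varepsilon\to0$,
$$T_{\rm traj}(\varepsilon,\infty)=\tilde\Theta\big(\varepsilon^{-2-\tau C}\big),$$
where $\tilde\Theta$ hides powers of $\ln(1/\varepsilon)$.

**Theorem 3 (Trajectories with logarithmic mixing time).** There is a constant $c_1$ with the following property. If $S$ is sufficiently large, $q=\tau=1/\kappa=\lceil c_1\ln S\rceil$, and $0<\varepsilon\le(\ln S)^{-c_1}$, then
$$T_{\rm traj}(\varepsilon,S)=\tilde\Theta\big(\varepsilon^{-2}+S^{1-1/m}\varepsilon^{-2/m}\big),$$
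where $\tilde\Theta$ hides powers of $\ln(S/\varepsilon)$.

**Remark 1.** If $m=1$, then $C=0$ and all three rates reduce to $\varepsilon^{-2}$. The same rate holds, up to logarithms, if every $r_i^\pi$ lies in the range of $\Phi$. In that case each agent solves its own problem with $N=1$, and the answers are averaged. This covers a common reward. The loss therefore requires different behavior policies together with local rewards that the features do not represent. It does not affect the results of [1] for a common state distribution.

## 5. Lower bound analysis

### 5.1 Common tools

In every construction, $\mathcal A=\mathcal U$, $a=u$, and $\pi(a|s)=\min_ib_i(a)/\Omega_1$. Hence $\pi\le\rho\beta_i$. Put $c:=3\varepsilon$.

We compare two priors on instances with the same known quantities. Under the *null*, $J=0$. Under the *alternative*, $J\ge c$ at a fixed state. An estimator as in Problem 1 forces the two laws of the data to satisfy $\mathrm{TV}\ge1/2$. All divergences below are from the alternative to the null.

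The divergence between signs with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$. A one-state instance with reward means $c$ or $0$ therefore gives
$$T_{\rm iid},\ T_{\rm traj}\ge\frac1{18N\varepsilon^2}.\tag{2}$$

More generally, suppose that a hidden parameter has density $f$ relative to its null law, with $|f-1|\le\theta$. Suppose also that, given the parameter, the alternative only shifts the means of at most $l$ independent signs by $c$, from values in $[-1/2,1/2]$. The chain rule and data processing give
$$D\le\theta^2+2lc^2.\tag{3}$$

We also use Poisson sampling. Replace each of at most $2N$ i.i.d. samples of size $T$ by a sample whose size is Poisson with mean at least
$$n:=200NT.$$
By Chebyshev's inequality, the original data can be simulated from the new data except with probability $0.04$, under either hypothesis. It is thus enough to show $\mathrm{TV}<0.4$ for the Poisson data. For $l\sim\mathrm{Poi}(\alpha)$, we will use
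$$\mathbb E[l\,\mathbf 1\{l\ge m\}]\le\mathbb E[l(l-1)\cdots(l-m+1)]=\alpha^m.\tag{4}$$

A *zero-sum vector* is a random $v\in\mathbb R^m$ whose first $m-1$ coordinates are independent and uniform on $[-\frac1{2N},\frac1{2N}]$, and whose last coordinate is determined by $\sum_jN_jv_j=0$. Then $|v_j|\le1/2$, and any $m-1$ coordinates range over a set with nonempty interior.

**Lemma 2.** Let $\zeta$ be uniform on a box, and let $\xi_c(\zeta)$ be a vector of polynomials in $(c,\zeta)$. Suppose that no nonzero polynomial of degree less than $m$ vanishes on the range of $\xi_0$. Then, for all small $c$, there is a probability density $f_c$ relative to the law of $\zeta$ such that $\|f_c-1\|_\infty=O(c)$ and
$$\mathbb E[f_c(\zeta)Q(\xi_c(\zeta))]=\mathbb E[Q(\xi_0(\zeta))]\quad\text{whenever }\deg Q<m.$$

*Proof.* Let $\Psi_c$ be the vector of all monomials of degree less than $m$ in $\xi_c$, and let $\Gamma_c:=\mathbb E\Psi_c\Psi_c^T$. By hypothesis $\Gamma_0\succ0$, so $\Gamma_c^{-1}$ is bounded for small $c$. Set
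$$f_c:=1+\Psi_c^T\Gamma_c^{-1}(\mathbb E\Psi_0-\mathbb E\Psi_c).$$
Then $\mathbb E[f_c\Psi_c]=\mathbb E\Psi_0$ and $\|f_c-1\|_\infty=O(c)$. The constant monomial gives $\mathbb Ef_c=1$. ∎

### 5.2 Independent transitions

The following construction makes a state uninformative unless it appears at least $m$ times in the data.

**Proposition 1.** For small $\varepsilon$ and all $S$, $T_{\rm iid}(\varepsilon,S)$ is at least a positive constant times $S^{1-1/m}\varepsilon^{-2/m}$.

*Proof.* By (2), we may assume $m\ge2$ and $S\ge\varepsilon^{-2}$.

Choose $g:\mathcal U\to[-1/8,1/8]$ whose means $g_1,\dots,g_m$ under the $m$ signal laws are distinct and satisfy $\sum_jN_jg_j=0$. A generic function has distinct means, and it can then be shifted and scaled. Put $\ell_j(x):=1+g_jx$. Let $\zeta=(x,v)$, where $x$ is uniform on $[-1,1]$ and $v$ is an independent zero-sum vector. Define
$$\xi_c:=(x,y_1,\dots,y_m),\qquad y_j:=\ell_j(x)(v_j+c).$$

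**Claim:** No nonzero polynomial of degree less than $m$ vanishes on the range of $\xi_0$.

**Proof of Claim:** On this range, $(x,y_1,\dots,y_{m-1})$ fills a set with nonempty interior, and $y_m$ is the root of
$$F(x,y):=\sum_jN_jy_j\prod_{l\ne j}\ell_l(x).$$
A polynomial $Q$ that vanishes there is therefore divisible by $F$ in $\mathbb R(x)[y]$. The $\ell_j$ are pairwise coprime, so the coefficients of $F$ have no common factor in $\mathbb R[x]$. By Gauss's lemma, $F$ divides $Q$ in $\mathbb R[x,y]$. At most one $g_j$ is zero, so $\deg F=m$. This proves the claim.

*The instances.* Give the $S$ states independent parameters $\zeta_s=(x_s,v_s)$. They are uniform under the null and have the density $f_c$ of Lemma 2 under the alternative. With $\bar x:=S^{-1}\sum_sx_s$, set
$$P(s'|s,a):=\frac{1+g(a)(x_{s'}-\bar x)}S.$$
At state $s$, an agent of class $j$ receives a sign with mean $v_{s,j}$ under the null and $v_{s,j}+c$ under the alternative. The team reward is identically $0$ or $c$, and we take $\phi\equiv1$.

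The next state does not depend on the current state, and every transition probability lies in $[\frac3{4S},\frac5{4S}]$. Hence Assumptions 1–3 hold. For class $j$, we have $d_i(s)=\ell_j(x_s-\bar x)/S$.

*Removing the centering.* The pairs $(s,\hat r_i)$ and $(a,s')$ in a transition are independent. Give the estimator a $\mathrm{Poi}(n)$ number of pairs of each kind from each agent. Given the parameters, the counts of all possible pairs are independent Poisson variables.

Replace $\bar x$ by $0$ in their means. For agent $i$ in class $j$, the means at a state with vector $(x,y)$ become
$$\frac n{2S}\big(\ell_j(x)\pm y_j\big)\quad\text{and}\quad\frac nSb_i(a)\big(1+g(a)x\big).\tag{5}$$
Here $(x,y)$ is $\xi_0$ under the null and $\xi_c$ under the alternative. Summed over agents, signs, and actions, these means equal $\alpha:=2Nn/S$.

Each original mean differs from its replacement by a relative amount of at most $|\bar x|$. Since $D(\mathrm{Poi}(\mu)\|\mathrm{Poi}(\mu'))\le(\mu-\mu')^2/\mu'$, the replacement costs divergence at most $2Nn\bar x^2$. Lemma 2 gives $\mathbb Ex_s=0$ under both priors, so $\mathbb E\bar x^2\le1/S$. Each law of the data thus moves by at most $\sqrt{Nn/S}$ in total variation.

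*Comparing the hypotheses.* After the replacement, different states are independent. The total count $l$ at a state is $\mathrm{Poi}(\alpha)$, independently of its parameter. Given $l$ and the parameter, the $l$ observations are i.i.d., with probabilities that are fixed affine functions of $(x,y)$ by (5).

If $l<m$, Lemma 2 shows that the two laws of these observations coincide. If $l\ge m$, (3) bounds their divergence by $O(lc^2)$. By (4), the total divergence is $O(c^2S\alpha^m)$. The Poisson data therefore satisfy
$$\mathrm{TV}\le2\sqrt{Nn/S}+O\big(c\sqrt{S\alpha^m}\big).$$
Since $S^{1-1/m}\varepsilon^{-2/m}\le S$, this is less than $0.4$ when $T$ is at most a small constant times $S^{1-1/m}\varepsilon^{-2/m}$. ∎

### 5.3 Trajectories

We now arrange that the team reward is visible only to the agent least likely to have produced the last $k$ actions. The construction must also keep the stationary distributions close and prevent correlations between rewards from revealing $c$.

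Let $G:=\mathbb Z_{k+1}^{\mathcal U}$, with unit vectors $\mathbf e_a$. For $\mathbf u\in\mathcal U^k$, the element $\mathbf e(\mathbf u):=\sum_t\mathbf e_{u_t}$ records how often each letter occurs.

**Proposition 2.** Let $\lambda:=e^{-1/\tau}$ and $k\ge1$. If
$$\varepsilon\le\frac{(1-\lambda)\lambda^k}{24N(k+1)^{|\mathcal U|+1}},\tag{6}$$
then $T_{\rm traj}(\varepsilon,\infty)\ge1/(30N^2\varepsilon^2\Omega_k)$.

*Proof.* A state consists of a clock, $k+1$ registers, and a name.

*The clock.* Let $\sigma>0$ solve $(1-\lambda)\sum_{l=0}^k\sigma^l=1$. Put $\varpi(l):=(1-\lambda)\sigma^l$ for $0\le l\le k$, and $p:=\varpi(k)$. Then
$$\sigma(1-p)=\sum_{l=1}^k\varpi(l)=\lambda.$$
Hence $\sigma\ge\lambda$ and $p\ge(1-\lambda)\lambda^k$.

From $l<k$, the clock moves to $l+1$ with probability $\lambda$ and to $0$ otherwise. From $k$, it is redrawn from $\varpi$. Call time $t$ *marked* if $l_t=k$.

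Suppose that $l_t\sim\varpi$. Given $l_t=k$, the next value has law $\varpi$. The same is true given $l_t<k$, because $\lambda\varpi(l)/(1-p)=\varpi(l+1)$. By induction, the marks of the stationary clock are i.i.d. Bernoulli$(p)$.

*The registers and the name.* Put $\eta:=1/(4(k+1)|G|)$. Let $\chi$ be the law on $G$ that returns $0$ with probability $\eta$ and a uniform element otherwise. The registers $z^0,\dots,z^k\in G$ are updated under action $a$ as follows.

- The new $z^0$ is a fresh draw from $\chi$.
- If the new clock is $0$, the other registers are fresh uniform elements of $G$.
- Otherwise, the new $z^h$ is the old $z^{h-1}+\mathbf e_a$, for $1\le h\le k$.

The name is a fresh uniform element of $\{1,\dots,H\}$ at every step, where $H:=5N^2(T+1)^2$.

At every step, with probability $1-\lambda$, the whole state is redrawn from a fixed law. This gives Assumption 2. Given the clock history and a sequence of actions chosen independently of the states, the current registers are independent. Each is uniform or a translate of $\chi$. The density of $d_iP_{\mathbf u}$ relative to the product of $\varpi$ and the uniform law thus lies in
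$$\big[(1-\eta)^{k+1},(1+\eta|G|)^{k+1}\big]\subset[3/4,4/3].$$
This includes the empty word. With $\phi\equiv1$, Assumption 3 follows.

*The rewards.* The probability $b_i(\mathbf u)$ depends only on $\mathbf e(\mathbf u)$. We can therefore partition $G$ into sets with indicators $\psi_1,\dots,\psi_N$ so that $\psi_i(\mathbf e(\mathbf u))=1$ implies $b_i(\mathbf u)=\min_jb_j(\mathbf u)$. Let $\bar\psi_i$ be the uniform average of $\psi_i$.

Under the null, all rewards are fair signs. Under the alternative, agent $i$ receives a sign with mean
$$r_i:=Nc\Big[\bar\psi_i+\frac{\mathbf 1\{l=k\}}{p\eta}\big(\psi_i(z^k)-\bar\psi_i\big)\Big].$$
By (6), $|r_i|\le2Nc/(p\eta)\le1$. Since $\sum_i\psi_i=1$, the team reward equals $c$ in every state. Assumption 1 holds.

*The law of the rewards.* Also give the estimator the $k$ actions preceding each trajectory, and let $\mathbf a_t:=(a_{t-k},\dots,a_{t-1})$. The clock increases by at most one per step. If $t$ is marked, the clock is therefore nonzero at times $t-k+1,\dots,t$, and
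$$z_t^k=z_{t-k}^0+\mathbf e(\mathbf a_t).$$
Thus $r_i(s_t)$ depends only on $\mathbf a_t$ and the pair $(\mathbf 1\{l_t=k\},z^0_{t-k})$. These pairs are i.i.d. and independent of the actions. Given all the actions, the observed rewards are consequently independent signs, with means
$$Nc\Big[\bar\psi_i+\frac1\eta\big(\eta\psi_i(\mathbf e(\mathbf a_t))+(1-\eta)\bar\psi_i-\bar\psi_i\big)\Big]=Nc\,\psi_i(\mathbf e(\mathbf a_t)).$$
The divergence between the laws of all actions and rewards is at most
$$TN^2c^2\sum_i\sum_{\mathbf u}b_i(\mathbf u)\psi_i(\mathbf e(\mathbf u))=TN^2c^2\Omega_k.$$

*Hiding the states.* Under both priors, relabel the states by a uniformly random permutation. The $N(T+1)$ names in the data are distinct with probability at least $0.9$, independently of the actions and rewards. On this event, the observed states form a uniformly random sequence of distinct labels, independent of the actions and rewards. Therefore
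$$\mathrm{TV}\le0.1+\sqrt{TN^2c^2\Omega_k/2}.$$
This is less than $1/2$ if $T\le1/(30N^2\varepsilon^2\Omega_k)$. ∎

**Remark 2.** Taking $k=\lceil\tau\rceil$ and using Lemma 1 shows that, for $\tau\ge1$, an accuracy inverse polynomial in $\tau$ already requires at least $e^{\tau C}$ samples.

The next result treats trajectories that revisit states. Its proof is in the Appendix.

**Proposition 3.** Under the conditions of Theorem 3, with $c_1$ sufficiently large,
$$T_{\rm traj}(\varepsilon,S)\ge S^{1-1/m}\varepsilon^{-2/m}(\ln S)^{-O(1)}.$$

## 6. Reweighted distributed LSTD algorithm

The algorithm is least-squares TD (LSTD) [24] with weights that bring all agents to a common state measure. For a transition of agent $i$, let $\varrho:=\pi(a|s)/\beta_i(a|s)$ and
$$Z:=\phi(s)\big[(\phi(s)-\gamma\varrho\phi(s'))^T,\ \varrho\hat r_i\big],\qquad Z_i(s):=\mathbb E[Z\mid s].$$
The row vector in brackets has norm at most $3\rho$. By Assumption 1, $P^\pi\Phi=\Phi M$ and $J=\Phi w^*$ for some $M$ and $w^*$. Hence
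$$\frac1N\sum_iZ_i(s)=\phi(s)\phi(s)^TZ^*,\qquad Z^*:=(I-\gamma M)[I,\ w^*].\tag{7}$$
Any common weighting of the states with nonsingular feature covariance therefore identifies $w^*$. We use two weighting rules.

**Collision weights (independent model).** An agent of class $j$ selects its first $\mathrm{Poi}(T/(2N_j))$ transitions, or all $T$ if the draw is larger. It gives each a uniform stamp in $[0,1]$. The agents forward the states and stamps through the network for $R$ rounds. Let $h(s)$ be the minimum, over classes, of the number of selected transitions from $s$. In class $j$, the $h(s)$ transitions from $s$ with the smallest stamps receive weight $N_j$. All other transitions receive weight zero.

**History weights (trajectory model).** Agent $i$ divides its trajectory into $n_b:=\lfloor T/(k+1)\rfloor$ blocks of $k+1$ transitions. Let $\mathbf u$ be the first $k$ signals of a block. The last transition of the block receives weight $\omega/n_b$, where
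$$\omega:=\frac{\min_jb_j(\mathbf u)}{\Omega_k\,b_i(\mathbf u)}.$$
All other transitions receive weight zero.

**Algorithm 1 (Reweighted distributed LSTD).**

1. Each agent weights its transitions by the rule for its sampling model.
2. Agent $i$ forms the weighted sum $\hat Z_i$ of its matrices $Z$.
3. The agents perform $R$ gossip rounds on the matrices $\hat Z_i$.
4. Agent $i$ writes its result as $[\hat A_i,\hat B_i]$, where $\hat B_i$ is the last column, and outputs $\hat w_i:=\hat A_i^{-1}\hat B_i$ (or zero if $\hat A_i$ is singular).

For $\varepsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $c_2$, set
$$\Delta:=\frac{\varepsilon\sqrt\kappa(1-\gamma)^2}4,\qquad\Lambda:=\frac{c_2\rho^2q^2}{\Delta^2}\ln\frac{2Nq}\delta,\qquad R:=\Big\lceil\frac{c_2N}{\lambda_2}\ln\frac{\rho NT}{\kappa\Delta\delta}\Big\rceil.$$

**Lemma 3.** If $\Sigma\succ0$ and $\|\Sigma^{-1}[\hat A,\hat B]-Z^*\|_F\le\Delta$, then $\hat A$ is invertible and $\|\Phi\hat A^{-1}\hat B-J\|_\infty\le\varepsilon$.

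*Proof.* Write the error matrix as $[E,E']$, where $E'$ is the last column. For every $x$, Assumptions 1 and 3 give
$$\sqrt\kappa\|x\|_2\le\|\Phi x\|_\infty,\qquad(1-\gamma)\|\Phi x\|_\infty\le\|(I-\gamma P^\pi)\Phi x\|_\infty\le\|(I-\gamma M)x\|_2.$$
Since $\Sigma^{-1}\hat A=I-\gamma M+E$ and $\Delta/\sqrt\kappa\le(1-\gamma)/2$, it follows that
$$\|\Sigma^{-1}\hat Ax\|_2\ge\tfrac12(1-\gamma)\|\Phi x\|_\infty.$$
Thus $\hat A$ is invertible. For $x=\hat A^{-1}\hat B-w^*$, the left side equals
$$\|E'-Ew^*\|_2\le\Delta(1+\|w^*\|_2)\le\frac{2\Delta}{\sqrt\kappa(1-\gamma)},$$
where we used $\|J\|_\infty\le1/(1-\gamma)$. Hence $\|\Phi x\|_\infty\le\varepsilon$. ∎

Let $\hat Z:=N^{-1}\sum_i\hat Z_i$. In both propositions below, each agent's total weight is at most $NT$, so $\|\hat Z_i\|_F\le3\rho NT$. By Section 2.2 and Markov's inequality, with probability at least $1-\delta/2$, forwarding succeeds and every agent finishes within $\kappa\Delta/2$ of $\hat Z$. By Lemma 3, it remains to find a matrix $\Sigma$ such that, with probability at least $1-\delta/2$,
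$$\Sigma\succeq\kappa I\quad\text{and}\quad\|\Sigma^{-1}\hat Z-Z^*\|_F\le\Delta/2.\tag{8}$$

**Proposition 4 (Finite-time convergence I).** Under Assumptions 1–3, consider the independent model with collision weights. If
$$T\ge32\kappa^{-1}\ln(2m)\max\{\Lambda,\ S^{1-1/m}\Lambda^{1/m}\},$$
then $\max_i\|\Phi\hat w_i-J\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* The probability that some Poisson draw exceeds $T$ is at most $Ne^{-T/6}\le\delta/6$. We may therefore analyze the untruncated draws. Take $\Sigma:=\Sigma(h)$.

We first bound $\Sigma$ from below. Let $\nu:=\min_id_i$, $x_s:=T\nu(s)/2$, and $\ell:=\ln(2m)$. The stamps of each class at each state $s$ form independent Poisson processes with rates at least $x_s$. For $x_s>0$, divide $[0,1]$ into $\lceil x_s/(2\ell)\rceil$ equal intervals. Then $h(s)$ is at least the number of intervals hit by all $m$ classes.

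If $x_s\ge\ell$, each class has intensity at least $\ell$ in each interval. All classes then hit it with probability at least $(1-\frac1{2m})^m\ge\frac12$. If $x_s<\ell$, there is one interval, and concavity of $1-e^{-x}$ bounds this probability below by $\frac12(x_s/\ell)^m$. In both cases, the expected number of such intervals is at least
$$\frac{x_s}{4\ell}\min\{1,x_s/\ell\}^{m-1}.$$

States with $\nu(s)<\kappa/(2S)$ contribute at most $\kappa I/2$ to $\Sigma(\nu)$. Discard them, and put $y:=T\kappa/(4\ell)$. Then $\Sigma$ dominates a sum of independent positive semidefinite matrices of norm at most one, whose mean is at least
$$\frac y4\min\{1,y/S\}^{m-1}I\succeq2\Lambda I.$$
By the matrix Chernoff inequality, $\Sigma\succeq\Lambda I$ except with probability $\delta/6$.

Now condition on the number of selected transitions for every class and state. In stamp order, their owners are independent and uniform within each class. For $l\le h(s)$, average the matrices $Z$ of the $l$-th transitions from $s$ over the classes, with weights $N_j/N$. Write the result as $\phi(s)Y_{s,l}^T$.

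The vectors $Y_{s,l}$ are independent and have norm at most $3\rho$. By (7), $\phi(s)\mathbb EY_{s,l}^T=\phi(s)\phi(s)^TZ^*$. Consequently,
$$\Sigma^{-1}\hat Z-Z^*=\sum_{s,l}\Sigma^{-1}\phi(s)(Y_{s,l}-\mathbb EY_{s,l})^T.$$
For each entry, the squared coefficients sum to a diagonal entry of $\Sigma^{-1}$, which is at most $1/\Lambda$. By Hoeffding's inequality, all entries are at most $\Delta/(4q)$ in absolute value, except with probability $\delta/6$. This proves (8). ∎

**Proposition 5 (Finite-time convergence II).** Under Assumptions 1–3, consider the trajectory model with history weights. If
$$k=\Big\lceil\tau\ln\frac{64q}{\kappa\Delta}\Big\rceil,\qquad T\ge(k+1)\Big\lceil\frac\Lambda{\kappa^2\Omega_k}\Big\rceil,$$
then $\max_i\|\Phi\hat w_i-J\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* Let $\mu(\mathbf u):=\min_jb_j(\mathbf u)/\Omega_k$ and $h:=\sum_{\mathbf u}\mu(\mathbf u)d_1P_{\mathbf u}$. Take $\Sigma:=\Sigma(h)$. By Assumption 3, $\Sigma\succeq\kappa I$.

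Condition on the past at the start of a block of agent $i$, and let $s_0$ be its current state. Then
$$\mathbb E[\omega Z]=\sum_{\mathbf u}\mu(\mathbf u)\sum_sP_{\mathbf u}(s_0,s)Z_i(s).$$
The entries of $Z_i(s)$ are bounded by $2$. By Assumption 2, each entry of this expectation differs from the corresponding entry of $\sum_sh(s)Z_i(s)$ by at most $8e^{-k/\tau}\le\kappa\Delta/(8q)$.

We have $\omega\le1/\Omega_k$, $\mathbb E\omega=1$, $\varrho\le\rho$, and $\mathbb E[\varrho\mid s]=1$. Each entry of $\omega Z$ is therefore bounded by $2\rho/\Omega_k$ and has conditional second moment at most $4\rho/\Omega_k$. Apply Freedman's inequality over the blocks with $x=\kappa\Delta/(8q)$, and take a union bound. With probability at least $1-\delta/2$, all entries of
$$\hat Z_i-\sum_sh(s)Z_i(s),\qquad i=1,\dots,N,$$
are at most $\kappa\Delta/(4q)$ in absolute value. Averaging over $i$ and using (7) gives $\|\hat Z-\Sigma Z^*\|_F\le\kappa\Delta/2$. This proves (8). ∎

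*Proof of Theorems 1–3.* Theorem 1 follows from (2) and Propositions 1 and 4.

For Theorem 2, Proposition 5 has $k=\tau\ln(1/\varepsilon)+O(1)$, so Lemma 1 gives the upper bound. For the lower bound, take
$$k=\big\lfloor\tau\ln(1/\varepsilon)-\tau(|\mathcal U|+2)\ln\ln(1/\varepsilon)\big\rfloor.$$
Condition (6) holds for small $\varepsilon$, and Proposition 2 and Lemma 1 apply.

The lower bound of Theorem 3 follows from (2) and Proposition 3. For the upper bound, let $T'$ be the sample size in Proposition 4. Retain $T'$ transitions from each trajectory, separated by $\lceil\tau\ln(2NT'/\delta)\rceil$ steps. By Assumption 2, their joint law is within $\delta$ of the independent model in total variation. Apply Proposition 4 with $\delta=1/8$. ∎

**Remark 3.** The instances used for Theorem 2 have $\ln S=O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$. Allowing a polynomial dependence on $\ln S$ therefore cannot improve the exponent $2+\tau C$.

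## 7. Conclusion

Under Bellman completeness, coverage, and mixing, distributed rewards and distinct behavior policies are each compatible with the $\varepsilon^{-2}$ sample complexity. When they occur together on separate trajectories, the agents must bring their observations to a common state measure. Matching visited states costs $S^{1-1/m}\varepsilon^{-2/m}$ additional samples, and matching recent signal histories costs about $\varepsilon^{-2-\tau C}$ samples. These costs are unavoidable in the regimes of Theorems 1–3, whatever the network. We have not determined the trajectory complexity between the regimes of Theorems 2 and 3, or the optimal dependence on $N$, $q$, $\kappa$, and $\gamma$.

## Appendix

### A. Proof of Proposition 3

By (2), we may assume $m\ge2$ and $S\ge\varepsilon^{-2}$. We use $G$ and $\mathbf e$ from Section 5.3.

Take $k$ of order $\ln S$, with a sufficiently large constant. The $m$ signal laws are distinct. Hoeffding's inequality therefore gives disjoint sets $V_1,\dots,V_m\subset G$ such that a word $\mathbf u\in\mathcal U^k$ drawn by class $j$ satisfies $\mathbf e(\mathbf u)\in V_j$, except with probability $S^{-2}$. Call the word *typical* when this holds.

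**The instances.** Let $H:=\lfloor(S-1)/((k+1)|G|)\rfloor$. The states are a rest state and the triples
$$(h,o,z)\in\{0,\dots,k\}\times\{1,\dots,H\}\times G.$$
We call $h$ the *layer* and $o$ the *cell*. The transitions are as follows.

- The chain leaves the rest state with probability $1/(k+2)$. It then enters $(0,o,z)$ with probability proportional to an unknown weight $x_o(z)\in[1,2]$.
- For $h<k$, action $a$ moves $(h,o,z)$ to $(h+1,o,z+\mathbf e_a)$.
- From layer $k$, the chain returns to the rest state.

Rewards vanish outside layer $k$. At $(k,o,z)$, class $j$ receives a sign with mean $v_{o,j}(z)$ under the null and $v_{o,j}(z)+c$ under the alternative, where $\sum_jN_jv_{o,j}(z)=0$. Thus $J=0$ under the null, and $J\ge c$ on layer $k$ under the alternative.

The features are the $k+2$ indicators of the layers and the rest state. The layer process, including the rest state, is a Markov chain unaffected by the actions. Hence Assumption 1 holds.

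From any state, the chain is at rest after $k+1$ steps with probability at least $(1-\frac1{k+2})^{k+1}\ge1/e$. Hence Assumption 2 holds for $\tau\ge3(k+1)$.

Each layer has stationary mass $1/(2k+3)$. Since the weights lie in $[1,2]$, any two of the $d_i$ agree within a factor of two. Hence Assumption 3 holds for $\kappa\le1/(4k+6)$. For large $c_1$, these instances are admissible.

**Reduction to episodes.** An *episode* is one passage through layers $0,\dots,k$. A stationary trajectory of length $T$ can be simulated from $T$ i.i.d. episodes and an independent copy of the known layer process.

Put $\alpha:=n/(H|G|)$, with $n=200NT$. Give each agent an independent $\mathrm{Poi}(\alpha x_o(z))$ number of episodes starting from each $(0,o,z)$. Its total has mean at least $n$. By Section 5.1, it suffices to compare the hypotheses for these data.

**The priors.** Cells are independent, so we describe one cell and omit $o$. Under the null, the $x(z)$ are independent with density proportional to $e^{N\alpha x}$ on $[1,2]$. The $v(z)$ are independent zero-sum vectors, independent of $x$.

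Let $\mathbf n\in\mathbb Z_{\ge0}^G$ have total $|\mathbf n|<m$. For each $z\in G$, choose a class $j(\mathbf n,z)$ such that
$$z-z'\notin V_{j(\mathbf n,z)}\quad\text{whenever }\mathbf n(z')>0.\tag{9}$$
Such a class exists, because each of the fewer than $m$ points $z'$ excludes at most one class.

Let $f_j$ be the density given by Lemma 2 for $\xi_c=(v_l+c)_{l\ne j}$. Define
$$F_{\mathbf n}(v):=\prod_{z\in G}f_{j(\mathbf n,z)}(v(z)).$$
This is a probability density relative to the null law of $v$. When $c|G|$ is small, $\|F_{\mathbf n}-1\|_\infty=O(c|G|)$.

Let $\langle\cdot\rangle$ denote the uniform average over $x\in[1,2]^G$, and write $x^{\mathbf n}:=\prod_zx(z)^{\mathbf n(z)}$. Products $L_{\mathbf n'}$ of normalized Legendre polynomials, with $|\mathbf n'|<m$, form an orthonormal basis of the polynomials of degree less than $m$. Write $L_{\mathbf n'}=\sum_{\mathbf n}a_{\mathbf n'\mathbf n}x^{\mathbf n}$. Each product has fewer than $m$ nonconstant factors, so its values and coefficients are bounded in terms of $m$ alone. The polynomials
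$$W_{\mathbf n}:=\sum_{|\mathbf n'|<m}a_{\mathbf n'\mathbf n}L_{\mathbf n'}$$
therefore satisfy $\|W_{\mathbf n}\|_\infty=O(|G|^m)$. Moreover, $\langle W_{\mathbf n}Q\rangle$ is the coefficient of $x^{\mathbf n}$ in $Q$ whenever $\deg Q<m$.

Under the alternative, let $(x,v)$ have the following density relative to its null law:
$$f(x,v):=1+\sum_{|\mathbf n|<m}\langle x^{\mathbf n}\rangle\,W_{\mathbf n}(x)\big(F_{\mathbf n}(v)-1\big).$$
We have $|f-1|\le\theta$ with $\theta=O(c|G|^{2m+1})$. For large $c_1$ and $S$, the condition on $\varepsilon$ ensures $\theta\le1$. For every $x$, the function $f(x,\cdot)$ has null mean one. Thus $f$ is a probability density, and $x$ has the same law under both priors.

**Comparing the hypotheses.** The starting points, owners, and actions of the episodes have the same law under both hypotheses. Condition on them. Let $\mathbf n$ count the starting points in the cell, pooled over agents, and put $l:=|\mathbf n|$.

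The exponential factor in the prior cancels the one in the Poisson likelihood. The conditional density of $x$ is therefore proportional to $x^{\mathbf n}$. Under the alternative, the conditional density of $v$ relative to its null law is
$$\frac{\langle x^{\mathbf n}f(x,v)\rangle}{\langle x^{\mathbf n}\rangle}.$$
This is always within $\theta$ of one, so (3) bounds the conditional divergence of the rewards by $\theta^2+2lc^2$. If $l<m$, the density equals $F_{\mathbf n}(v)$.

Suppose that $l<m$ and all episodes in the cell are typical. By (9), no episode of class $j(\mathbf n,z)$ ends at $z$. The likelihood of the rewards observed at $z$ is thus a polynomial of degree less than $m$ in the reward means of the other classes. The vectors $v(z)$ are independent under $F_{\mathbf n}$, so Lemma 2 applies separately at each $z$. The rewards then have the same law under both hypotheses.

Given $x$, the count $l$ is Poisson with mean at most $2Nn/H$. We use (4) for cells with $l\ge m$. For the remaining cells, we bound the probability of an atypical episode by the expected number of such episodes. Summing over the cells gives
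$$D\le(\theta^2+2c^2)\Big[H\Big(\frac{2Nn}H\Big)^m+\frac{2mNn}{S^2}\Big].$$
Here $\theta\le\varepsilon(\ln S)^{O(1)}$ and $H\ge S(\ln S)^{-O(1)}$. Recall also that $S^{1-1/m}\varepsilon^{-2/m}\le S$. If
$$T\le S^{1-1/m}\varepsilon^{-2/m}(\ln S)^{-c_3}$$
for a sufficiently large constant $c_3$, then $D<0.3$ for large $S$. Pinsker's inequality gives $\mathrm{TV}<0.4$, as required. ∎
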